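# New Channel Coding Bounds for Noisy Permutation Channels with Non-Uniform Reordering

Claude

*Autonomous unpublished manuscript*

**Abstract**—The noisy permutation channel treats all orderings of a codeword as equally likely. We remove this assumption for strictly positive channel matrices $W$ of any rank and for permutation laws of product form, $\mathbb P[\sigma]\propto\prod_jS_{\sigma(j)j}$ with $S$ doubly stochastic. Suppose that the entries of $S$ are at most $1/d$, with $d\ge16$. At every blocklength $n$ and fixed error probability, the logarithm of the maximal code size equals the total capacity of $\mathsf{rank}(W)-1$ Gaussian vector channels with transfer matrix $S$, up to a constant factor in signal-to-noise ratio and an additive term $O((n/d)\log\log d)$. The constants do not depend on $S$. The main tool is a determinant formula for the logarithm of the permanent of $S$ with the same additive error, where the van der Waerden and Brégman bounds leave a gap of order $(n/d)\log d$. We apply the bounds to frames that exchange symbols and to two Mallows models.

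## I. Introduction

The *noisy permutation channel* of Makur [1] sends a codeword through a discrete memoryless channel (DMC) $W$ and then shuffles the output. For strictly positive $W$, its capacity on the scale $\log n$ is $\ell/2$, where $\ell=\mathsf{rank}(W)-1$. Achievability was proved in [1] and the converse by Tang and Polyanskiy [2].

Feng, Li, Lv and Jin [3] used divergence packing to study finite blocklengths. For positive square matrices of full rank they achieve $\ell\log\sqrt n+\log\lambda+O(1)$, where $\lambda$ is a volume ratio. Converse bounds appear in [4], and [5] determines the logarithm of the maximal code size up to $O(1)$ for positive matrices of any rank.

In all of these works the permutation is uniform, so that the output type is a sufficient statistic. If the permutation retains some of the original order, the output is a dependent sequence whose likelihood is a sum over $n!$ orderings. This paper gives achievability and converse bounds for laws of the form $\mathbb P[\sigma]\propto\prod_jS_{\sigma(j)j}$, with $S$ doubly stochastic. For strictly positive $W$ we show that

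$$
\log M^*(n,\epsilon)\approx\sum_{a=1}^{\ell}\ \max_{\Sigma\succeq0,\ \Sigma_{ii}\le1}\ \frac12\log\det\left(I+\lambda_a^2S^\top\Sigma S\right), \tag{1}
$$

where $\lambda_1,\dots,\lambda_\ell$ are the nonzero singular values of $W$ on zero-sum vectors. If the entries of $S$ are at most $1/d$, then (1) holds up to a constant factor in each $\lambda_a$ and an additive term $O((n/d)\log\log d)$. For the uniform law and square full-rank $W$, the right side is $\ell\log\sqrt n+\log\lambda+o(1)$, as in [3].

The difficulty is that the transition probability is a ratio of two permanents. The van der Waerden and Brégman bounds (see [6], [7]) locate the logarithm of each within order $(n/d)\log d$. This uncertainty can be as large as the quantity we want to compute. We prove that

$$
\log\operatorname{per}S=-n-\frac12\log\det\left(\left(1+\tfrac1d\right)I-S^\top S\right)+O\left(\frac nd\log\log d\right). \tag{2}
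$$

The closest earlier results are the following. McCullagh [8] gave a determinant approximation for permanents of dense matrices with a spectral gap. Han and Niles-Weed [9] proved a spectral upper bound for positive semidefinite doubly stochastic matrices, and used it to compare uniformly permuted samples with independent ones. A related determinant correction was proposed for Eulerian orientations in [10]. Formula (2) is two-sided and needs no density, spectral gap or semidefiniteness. Its proof refines Gurvits's stable-polynomial induction [6], with the rows taken in random order as in Radhakrishnan's proof of Brégman's theorem [11].

The motivation and notation follow. Section II describes the model. Section III states the permanent formula and derives the coding bounds. Section IV proves (1) and evaluates it for particular laws, and Section V concludes. The appendices contain the remaining proofs.

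### A. Motivation

Multipath routing is a principal motivation for [1]–[5]. In such a network, a packet sent early still tends to arrive early, and packets can cross the boundaries between frames. Product-form laws model both effects. Since the logarithm of such a law is linear in the permutation matrix, it has the largest entropy among all laws with the same position-to-position probabilities.

The class contains the uniform law, independent shuffles of frames, and the Mallows models for the Spearman and footrule distances [12], [13]. It also contains the uniform law on permutations of bounded displacement, whose worst-case version is studied in [14].

### B. Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, and $J_d$ for the $d\times d$ all-ones matrix. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. We set $\langle A,B\rangle=\sum A_{ij}B_{ij}$ and $D(U\|A)=\sum U_{ij}\log(U_{ij}/A_{ij})$. Row $i$ of $A$, written as a column vector, is $A_i$. The letter $K$ denotes a positive constant that may change from line to line.

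## II. System Model

A code maps a uniform message to $X^n\in\mathcal X^n$. The DMC produces $Z^n\in\mathcal Y^n$, and the receiver observes $Y_j=Z_{\sigma(j)}$ for $j\in[n]$. Both alphabets are finite, and we assume

$$
w:=\min_{x,y}W(y|x)>0,\qquad \ell=\mathsf{rank}(W)-1\ge1 .
$$

The permutation $\sigma$ is independent of everything else and unknown to both terminals. Its law is

$$
\mathbb P[\sigma]=\frac1{\operatorname{per}S}\prod_{j=1}^nS_{\sigma(j)j}, \tag{3}
$$

where $S$ is doubly stochastic. Any nonnegative weight matrix with positive permanent can be brought to this form without changing the law: delete the entries that lie on no permutation of positive weight, and rescale rows and columns [15]. Throughout,

$$
\max_{i,j}S_{ij}\le\frac1d,\qquad d\ge16,\qquad \Delta:=\frac nd\log\log d .
$$

Note that $d\le n$, so $\Delta\ge1$. Let $M^*(n,\epsilon)$ be the largest size of a code with average error probability at most $\epsilon\in(0,1)$. Randomizing the encoder or decoder does not change it.

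## III. New Bounds on Rate

We first describe messages by sequences of distributions. We then compare the channel output with an independent sequence, and derive both coding bounds from that comparison.

### A. Message Set and Divergence Packing

A *profile* is a sequence $p=(p_1,\dots,p_n)$ of distributions on $\mathcal X$. Let $\mathsf P_p$ be the law of $Y^n$ when the inputs $X_i\sim p_i$ are independent. A deterministic codeword is a special profile. Define

$$
q_j=\sum_iS_{ij}\,p_iW,\qquad \mathsf Q_p=q_1\otimes\dots\otimes q_n .
$$

Let $\lambda_1,\dots,\lambda_\ell$ be the nonzero singular values of $v\mapsto vW$ on the zero-sum vectors of $\mathbb R^{\mathcal X}$, with orthonormal singular vectors $e_1,\dots,e_\ell$ in that space. The *coordinates* of $p$ are the vectors $u^a\in[-1,1]^n$ given by $u^a_i=\langle p_i,e_a\rangle$. For two profiles,

$$
\rho(p,p'):=\sum_j\|q_j-q_j'\|^2=\sum_{a=1}^{\ell}\lambda_a^2\,\|S^\top(u^a-u'^a)\|^2 . \tag{4}
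$$

Any vectors with $\|u^a\|_\infty\le\eta:=|\mathcal X|^{-2}$ are the coordinates of a profile, namely $p_i=|\mathcal X|^{-1}\mathbf 1+\sum_au_i^ae_a$. The distance $\rho$ plays the role of the packing divergence in [3].

### B. The Permanent and the Output Distribution

Set

$$
\Psi(S)=-\frac12\log\det\left(\left(1+\tfrac1d\right)I-S^\top S\right).
$$

The following result is proved in Appendices B–D.

*Theorem 1:* Let $S$ be an $n\times n$ doubly stochastic matrix with entries at most $1/d$, where $d\ge16$. For an absolute constant $K$,

$$
\log\operatorname{per}S\ge-n+\Psi(S)-K\Delta . \tag{5}
$$

If $0<w\le1$ and $A$ is column-stochastic with $wS\le A\le S/w$, then for a constant $K$ depending only on $w$,

$$
\log\operatorname{per}A\le-n+\Psi(S)+K\Delta . \tag{6}
$$

Taking $A=S$ gives (2). For block-diagonal $S$ with blocks $J_d/d$, Stirling's formula shows that the error in (2) has order $n/d$. Thus at most the factor $\log\log d$ can be removed.

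*Proposition 1:* There is a constant $K_0$, depending only on $w$, such that for every profile $p$ and every $y^n$,

$$
\mathsf P_p(y^n)\le e^{K_0\Delta}\,\mathsf Q_p(y^n).
$$

*Proof.* Put $A_{ij}=S_{ij}\,(p_iW)(y_j)/q_j(y_j)$. This matrix is column-stochastic and satisfies $wS\le A\le S/w$. By (3), $\mathsf P_p(y^n)/\mathsf Q_p(y^n)=\operatorname{per}A/\operatorname{per}S$. Subtract (5) from (6). ∎

For the uniform law, comparisons of this kind in KL and $\chi^2$ divergence are due to [2] and [9].

### C. Achievability Bound

*Theorem 2:* For any independent, identically distributed random profiles $p,p'$,

$$
M^*(n,\epsilon)\ge\frac{\epsilon\,e^{-K_0\Delta}}{\mathbb E\,e^{-\rho(p,p')/8}} .
$$

*Proof.* Draw $M$ independent copies of $p$, one for each message, and decode by maximum likelihood for the laws $\mathsf Q_p$. Since $\sum_y\sqrt{q(y)q'(y)}\le1-\|q-q'\|^2/8$, the Bhattacharyya and union bounds give expected error at most $(M-1)\mathbb Ee^{-\rho/8}$ under these laws. By Proposition 1, the true error is at most $e^{K_0\Delta}$ times as large. Take $M$ to be the ceiling of the claimed bound, and fix a good realization of the profiles and inputs. ∎

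### D. Converse Bound

*Theorem 3:* There are independent, identically distributed random profiles $p,p'$ such that

$$
M^*(n,\epsilon)\le\frac{8\,e^{2K_0\Delta}}{(1-\epsilon)^3\ \mathbb E\,e^{-\rho(p,p')/w}} .
$$

*Proof.* In an optimal deterministic code, at least a fraction $(1-\epsilon)/2$ of the messages are decoded correctly with probability at least $(1-\epsilon)/2$. Let their codewords be $p^1,\dots,p^N$ and their decoding sets $\mathcal D_1,\dots,\mathcal D_N$. Proposition 1 gives $\mathsf Q_{p^m}(\mathcal D_m)\ge\frac{1-\epsilon}2e^{-K_0\Delta}$.

Since $\chi^2(q_j\|q_j')\le\|q_j-q_j'\|^2/w$, Cauchy–Schwarz gives

$$
\mathsf Q_{p^{m'}}(\mathcal D_m)\ge \mathsf Q_{p^m}(\mathcal D_m)^2\,e^{-\rho(p^m,p^{m'})/w}.
$$

Sum over $m$ and average over $m'$. The left side is at most $1$. The right side is at least $N\frac{(1-\epsilon)^2}4e^{-2K_0\Delta}\,\mathbb Ee^{-\rho(p,p')/w}$, where $p,p'$ are uniform on these codewords. ∎

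## IV. Gaussian Approximation

### A. Main Result

For a real square matrix $H$, define

$$
\Gamma(H)=\max_{\Sigma\succeq0,\ \Sigma_{ii}\le1}\ \frac12\log\det(I+H^\top\Sigma H).
$$

This is the capacity of the channel $u\mapsto H^\top u+\mathcal N(0,I)$ with unit power on each input. It is the value of a concave program.

*Theorem 4:* Let $W$ be strictly positive, and let the permutation have the law (3) with $\max S_{ij}\le1/d$ and $d\ge16$. There is a constant $K$, depending only on $|\mathcal X|$ and $w$, such that for all $n$ and $\epsilon\in(0,1)$,

$$
\sum_{a=1}^\ell\Gamma\Big(\frac{\lambda_aS}K\Big)-K\Delta-\log\frac1\epsilon\ \le\ \log M^*(n,\epsilon)\ \le\ \sum_{a=1}^\ell\Gamma(K\lambda_aS)+K\Delta+3\log\frac1{1-\epsilon}.
$$

We need one auxiliary result, proved in Appendix A. A prime denotes an independent copy.

*Lemma 1:*

(i) Every bounded random vector $v$ satisfies $-\log\mathbb Ee^{-\|v-v'\|^2}\le\frac12\log\det(I+8\operatorname{Cov}v)$.

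(ii) For every $n\times n$ matrix $H$ there is a random $u\in[-1,1]^n$ with $\mathbb Ee^{-\|H^\top(u-u')\|^2}\le\sqrt2\,e^{-\Gamma(2H/\pi)}$.

*Proof of Theorem 4.* For each $a$ independently, let $u^a/\eta$ be the vector of Lemma 1(ii) for $H=\eta\lambda_aS/\sqrt8$. These are the coordinates of a random profile. By (4), Theorem 2 gives the lower bound.

For the upper bound, take the profile of Theorem 3 and apply Lemma 1(i) to $v=(\lambda_aS^\top u^a/\sqrt w)_{a\le\ell}$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Each $\operatorname{Cov}u^a$ has diagonal at most $1$. Hence $-\log\mathbb Ee^{-\rho/w}\le\sum_a\Gamma(\sqrt{8/w}\,\lambda_aS)$. ∎

### B. Frames That Exchange Symbols

Divide the positions into $r$ frames of length $d$, and let the weights depend only on the frames of departure and arrival.

*Corollary 1:* Let $W$ be strictly positive, $d\ge16$, $n=rd$ and $S=G\otimes J_d/d$, where $G$ is any $r\times r$ doubly stochastic matrix. For fixed $\epsilon$, uniformly in $r$ and $G$,

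$$
\log M^*(n,\epsilon)=\frac12\sum_{a=1}^\ell\log\det\left(I+d\lambda_a^2\,G^\top G\right)+O(r\log\log d).
$$

*Proof.* Averaging the input over each frame gives $\Gamma(cS)=\Gamma(c\sqrt d\,G)$. For an $r\times r$ matrix $H$ and any feasible $\Sigma$,

$$
\det(I+H^\top\Sigma H)\le\det(I+\Sigma)\det\left((I+\Sigma)^{-1}+HH^\top\right)\le e^r\det(I+H^\top H).
$$

Together with the choice $\Sigma=I$, this gives $\Gamma(H)=\frac12\log\det(I+H^\top H)+O(r)$. Multiplying $H$ by $K^{\pm1}$ changes the value by $O(r)$. ∎

For example, if the diagonal entries of $G$ are at least $3/4$, its singular values are at least $1/2$. Then $\log M^*\sim\frac\ell2\,r\log d$ as $d\to\infty$. To first order, such an exchange between frames neither helps nor hurts, whatever its pattern.

### C. Mallows Permutation Channels

*Corollary 2:* Fix a strictly positive $W$ with $\ell\ge1$, an error probability $\epsilon$, and an exponent $\beta$.

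(i) *Spearman distance.* If $\mathbb P[\sigma]\propto\exp\big(-\sum_j(\sigma(j)-j)^2/(2n^{2\beta})\big)$ with $\beta>1$, then

$$
\log M^*(n,\epsilon)=\frac\ell2\sum_{k\ge0}\big(1-4k(\beta-1)\big)^+\log n+O(\log\log n).
$$

(ii) *Footrule distance.* If $\mathbb P[\sigma]\propto\exp\big(-\sum_j|\sigma(j)-j|/n^{\beta}\big)$, then

$$
\log M^*(n,\epsilon)=\begin{cases}\frac\ell2\log n+O(\log\log n),&\beta\ge3/2,\\[2pt] \Theta\big(n^{(3-2\beta)/5}\big),&1\le\beta<3/2.\end{cases}
$$

In (i) the capacity equals the uniform value $\ell/2$ exactly when $\beta\ge5/4$, and it changes slope at every $\beta=1+1/(4k)$. In (ii) it becomes infinite on the scale $\log n$ as soon as $\beta<3/2$.

*Proof.* Suppose that the weights $H_{ij}$ lie in $[1,e]$. Write $S=\operatorname{diag}(a)H\operatorname{diag}(b)/n$ with $\sum b_j=n$. The row and column sums force $a_i\in[1/e,1]$ and $b_j\in[1/e,e]$. So we may take $d=n/e^2$, and $\Gamma(cS)$ lies between $\Gamma(ce^{-2}H/n)$ and $\Gamma(ce^2H/n)$. It remains to estimate $\Gamma(cH/n)$ for fixed $c>0$.

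(i) Take $H_{ij}=e^{\vartheta ij/n^2}$ with $\vartheta=n^{-2(\beta-1)}$. Its Taylor series is a sum of semidefinite matrices of rank one. Hence the $(k+1)$-th eigenvalue of $H/n$ is at most $e\vartheta^k$. Since $\Sigma\preceq nI$,

$$
\Gamma(cH/n)\le\frac12\sum_{k\ge0}\big(\log(n\vartheta^{2k})\big)^++O(1).
$$

For the reverse inequality, let $r$ be the number of $k\ge0$ with $4k(\beta-1)<1$. Take $\Sigma=VV^\top$, where $V_{ik}=(i/n)^k/\sqrt r$ for $0\le k<r$. Then $V^\top V/n$ converges to a positive definite matrix, and $H\succeq V\operatorname{diag}(\vartheta^k/k!)V^\top$. Therefore

$$
\det\frac{V^\top H^2V}{n^2}\ge\frac{\det(V^\top HV)^2}{n^{2r}\det(V^\top V)}\ge\frac1K\prod_{k<r}n\vartheta^{2k}.
$$

(ii) Up to a factor $e$, take $H_{ij}=\varrho^{|i-j|}$ with $\varrho=\exp(-n^{-\beta})$. Put $N=n^{3-2\beta}$ and $r=\lceil N^{1/5}\rceil$. The matrix $H$ is the covariance of a stationary autoregression with innovation variance $1-\varrho^2\asymp n^{-\beta}$. The $k$-th singular value of the $n\times n$ partial-sum matrix is at most $Kn/k$. So for $k\ge1$, the $(k+1)$-th eigenvalue of $H/n$ is at most $Kn^{1-\beta}/k^2$.

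Hadamard's inequality in the eigenbasis of $H$ gives, for some $t_k\ge0$ with $\sum t_k\le1$,

$$
2\Gamma(cH/n)\le\log(1+c^2n)+\sum_{k\ge1}\log\left(1+Kt_kN/k^4\right).
$$

Each summand is at most $rt_k+\log(1+Kr^4/k^4)$, so the sum is at most $Kr$. For $\beta\ge3/2$, the choice $\Sigma=J_n$ gives the matching lower bound.

For $\beta<3/2$, take $\Sigma=VV^\top$ with $V_{ik}=r^{-1/2}\cos(\pi k(i-\frac12)/n)$ for $k\in[r]$. Then $V^\top V=\frac n{2r}I$. For $x$ in the range of $V$,

$$
x^\top H^{-1}x=x_1^2+\sum_{i\ge2}\frac{(x_i-\varrho x_{i-1})^2}{1-\varrho^2}\le Kr^2n^{\beta-2}\|x\|^2 .
$$

Since $\|Hx\|\ge\|x\|^3/(x^\top H^{-1}x)$, we get $V^\top H^2V/n^2\succeq NI/(Kr^5)$. Thus $\Gamma(cH/n)\ge r/K$. ∎

## V. Conclusion and Discussion

For strictly positive $W$, a product-form permutation acts on the maximal code size like its doubly stochastic matrix followed by Gaussian noise, to the accuracy stated in Theorem 4. The reason is that both permanents in the transition probability are controlled by the same determinant, which cancels in their ratio.

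The result has three limitations. For the uniform law its remainder is $O(\log\log n)$, whereas $O(1)$ is known [5]. When $\Gamma(S)=O(\Delta)$, the lower bound may be vacuous. When $\Gamma(cS)$ grows like a power of $c$, only the order of $\log M^*$ is determined. We do not know whether the factor $\log\log d$ can be removed. Channel matrices with zero entries, and laws such as Kendall's Mallows model that are not of product form, are not covered.

## Appendix A: Proof of Lemma 1

(i) This is the classical comparison of cutoff rate and mutual information [16]. Let $\varphi_v$ be the density of $Y=\sqrt8\,v+\mathcal N(0,I)$ given $v$, and let $\bar\varphi=\mathbb E\varphi_v$. Let $\tilde v$ be a conditionally independent copy of $v$ given $Y$. By Jensen's inequality,

$$
\mathbb Ee^{-\|v-v'\|^2}=\mathbb E\int\sqrt{\varphi_v\varphi_{v'}}=\mathbb E\frac{\bar\varphi(Y)}{\sqrt{\varphi_v(Y)\varphi_{\tilde v}(Y)}}\ge e^{-I(v;Y)} .
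$$

Gaussian inputs maximize $I(v;Y)$ for a given covariance, which gives the claim.

(ii) Volume bounds are standard for amplitude-constrained channels [17]. The estimate below is a determinant version of the Grothendieck–Nesterov $2/\pi$ inequality [18].

Put $\Omega=HH^\top$, and let $\Sigma$ attain $\Gamma(2H/\pi)$. Let $c_k$ be the $k$-th elementary symmetric function of the eigenvalues of $\Omega\Sigma$. Let $v_k$ be the largest volume of a $k$-dimensional orthogonal projection of $H^\top[-1,1]^n$.

For an $n\times k$ matrix $Z$, project onto the range of $H^\top Z$. The zonotope volume formula [19] gives

$$
2^k\sum_{|I|=k}|\det(\Omega Z)_I|\le v_k\sqrt{\det Z^\top\Omega Z},
$$

where the subscript selects rows.

Let the columns of $Z$ be independent $\mathcal N(0,\Sigma)$ vectors. Then $\mathbb E\det Z^\top\Omega Z=k!\,c_k$ and $\mathbb E(\det Z_I)^2\le k!$. The variable $|\det(\Omega Z)_I|$ is distributed as a constant times a product of $k$ independent chi variables. Its $L^2$ norm is therefore at most $(\pi/2)^{k/2}$ times its mean. By Cauchy–Binet and Cauchy–Schwarz,

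$$
k!\,c_k=\sum_I\mathbb E\big[\det Z_I\det(\Omega Z)_I\big]\le\sqrt{k!}\,(\pi/2)^{k/2}\,2^{-k}v_k\sqrt{k!\,c_k}.
$$

Hence $v_k^2\ge(8/\pi)^kc_k$.

Choose $k$ to maximize $(8/\pi^2)^kc_k$. The maximum is at least $\frac12\sum_k(4/\pi^2)^kc_k=\frac12e^{2\Gamma(2H/\pi)}$. If $k=0$, take $u=0$. Otherwise choose $u$ so that the best projection of $H^\top u$ is uniform on its image. Then $\mathbb Ee^{-\|H^\top(u-u')\|^2}\le\pi^{k/2}/v_k$, which gives the claim. ∎

## Appendix B: Partial Permanents

### Conventions

In Appendices B–D, constants depend only on $w$. Put

$$
\tau=n/d\ge1,\qquad L=\log d,\qquad\delta=L^{-3}.
$$

For bounded $d$, Theorem 1 follows from $\operatorname{per}S\ge e^{-n}$, $\operatorname{per}A\le1$ and $|\Psi(S)|\le Kn$. So we assume that $d$ is large. Mixing $S$ and $A$ with $J_n/n$ preserves the hypotheses, so by continuity we also assume that they are positive.

The letter $R$ denotes a set of $m$ rows, with $s=m/n$ and $A(R,j)=\sum_{i\in R}A_{ij}$. Call $m$ *central* if $L^{11}/d\le s\le L^{-7}$. For central $m$,

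$$
\tau L^2\le\delta^3m. \tag{7}
$$

Let $\Pi_\gamma$ project onto the eigenvectors of $I-S^\top S$ with eigenvalue at most $\gamma$, and let $k(\gamma)$ be its rank. Since $\operatorname{tr}S^\top S\le\tau$, we have $k(1/2)\le2\tau$, and eigenvalues above $1/2$ contribute $O(\tau)$ to $\Psi(S)$. Hence $\Psi(S)=\frac12\int_{1/d}^{1/2}k(\gamma)\,d\gamma/\gamma+O(\tau)$. Comparing sums with integrals gives

$$
\sum_{m\text{ central}}\frac{k(L^cm/n)}{2m}=\Psi(S)+O(\tau\log L)\quad(c=-1,6),\qquad\sum_{m\text{ central}}\frac1m\le L. \tag{8}
$$

We will impose the constraints "row $i$ is used once" one at a time. When $m$ rows remain unconstrained, the next constraint costs a factor of about $\exp(-1+k(s)/2m)$. Appendices C and D prove the two directions of this statement.

### Stable polynomials

For a positive matrix $A$, define

$$
f_R(x)=\sum_{|T|=m}\operatorname{per}(A_{R^c,T^c})\prod_{j\in T}x_j,\qquad Z_A(R)=f_R\big(A(R,\cdot)\big).
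$$

Thus $Z_A(R)$ is the total weight $\prod_jA_{\sigma(j)j}$ of maps $\sigma$ from columns to rows that use every row outside $R$ exactly once. It equals $\operatorname{per}A$ for $m\le1$. Let $\nu_R$ be the corresponding probability law, and let $T=\sigma^{-1}(R)$. Given $T$, its columns choose rows in $R$ independently, with probabilities $A_{ij}/A(R,j)$.

A real polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. We use two published facts.

- Differentiation and setting a variable to zero preserve stability, unless the result is identically zero [20].
- A multi-affine stable polynomial satisfies the Rayleigh inequality $f\,\partial_j\partial_lf\le\partial_jf\,\partial_lf$ at real points [21].

The polynomial $f_R$ is stable, since it is the coefficient of $\prod_{i\notin R}z_i$ in $\prod_j(x_j+\sum_{i\notin R}A_{ij}z_i)$. For $x>0$ and real $v$, the polynomial $y\mapsto f_R(x\circ(y\mathbf 1+v))$ therefore has only real zeros. It does not vanish when the coordinates of $y\mathbf 1+v$ are all positive or all negative. By homogeneity,

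$$
f_R\big(x\circ(\mathbf 1+tv)\big)=f_R(x)\prod_{l=1}^m(1+t\alpha_l),\qquad\min v\le\alpha_l\le\max v. \tag{9}
$$

Under $\nu_R$, put $P_{ij}=\mathbb P[\sigma(j)=i]$, $\theta_j=\mathbb P[j\in T]$ and $\Theta=\operatorname{diag}(\theta)$. Let $C$ be the covariance matrix of the indicator vector of $T$, and let $B=\Theta-C$. For $x=A(R,\cdot)$, the product in (9) equals $\mathbb E\prod_{j\in T}(1+tv_j)$. Comparing coefficients gives

$$
\sum_l\alpha_l=\theta^\top v,\qquad\sum_l\alpha_l^2=v^\top Bv. \tag{10}
$$

So $B$ and $C$ both lie between $0$ and $\Theta$, and $\operatorname{tr}\Theta=m$. The Rayleigh inequality gives $B\ge0$ entrywise. Also $B\mathbf 1=\theta$, because $|T|$ is constant.

For $\|h\|_\infty\le1$, write $h(T)=\sum_{j\in T}h_j$. Apply (9) and (10) with $v=e^{\pm\delta h}-1$, and expand each logarithm to second order. This gives

$$
\log\mathbb Ee^{\delta h(T)}+\log\mathbb Ee^{-\delta h(T)}=\delta^2\,h^\top Ch+O(\delta^3m). \tag{11}
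$$

Next let $R\ne\emptyset$, $i\notin R$ and $x=A(R,\cdot)$. Put $g(t)=f_{R\cup i}(x+tA_i)$. This is the value of $Z(R\cup i)$ after row $i$ is multiplied by $t$. Laplace expansion gives $f_R=\sum_jA_{ij}\partial_jf_{R\cup i}$, so $g'(t)=f_R(x+tA_i)$. With $t_0=g(0)/g'(0)$, (9) yields

$$
g(t_0t)=g(0)\prod_{l=1}^{m+1}(1+\alpha_lt),\quad\alpha_l>0,\quad\sum_l\alpha_l=1,\qquad\frac{g(t_0)}{t_0}=Z_A(R)\prod_l(1+\alpha_l). \tag{12}
$$

### Coarse bounds

Part (i) below is Gurvits's argument [6]. Part (ii) is a standard extension of Brégman's theorem (compare [22]).

*Lemma 2:* Let $A$ be a positive $n\times n$ matrix.

(i) For $R\ne\emptyset$, there is $y>0$ with $y_i=1$ on $R$ such that
$$Z_A(R)\ge e^{m-n}\,\frac{\prod_j\sum_iA_{ij}y_i}{\prod_iy_i}.$$
Consequently $Z_A(R)\ge e^{m-n-D(Q\|A)}$ for every column-stochastic $Q$ whose rows outside $R$ sum to $1$.

(ii) If $A$ is column-stochastic and $\sum_j\max_iA_{ij}\le t\le n$, then $Z_A(R)\le\exp\big(m-n+2t\log(en/t)\big)$.

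*Proof.* (i) In (12) we have $\prod(1+\alpha_l)\le e$. Set $y_i=t_0$, rescale row $i$, add it to $R$, and repeat. The consequence follows from the weighted AM–GM inequality in each column, with weights $Q_{ij}$.

(ii) Let $t_j=\max_iA_{ij}$ and $r_j=\lfloor1/t_j\rfloor$. Column $j$ is a mixture of uniform distributions on sets of size $r_j$. Brégman's theorem [7] bounds the permanent of a $0$–$1$ matrix with column sums $r_j$ by $\prod(r_j!)^{1/r_j}$. By multilinearity and $r!\le e\sqrt r(r/e)^r$,

$$
\log\operatorname{per}A\le-n+\sum_j2t_j\log(e/t_j)\le-n+2t\log(en/t).
$$

For general $R$, replace the rows in $R$ by their average. No column maximum increases, and the new permanent is $m!\,m^{-m}Z_A(R)\ge e^{-m}Z_A(R)$. ∎

### From coarse bounds to covariances

For doubly stochastic $U$, let

$$
\mathcal E_U(h)=h^\top(I-U^\top U)h=\sum_{i,j}U_{ij}\big(h_j-(Uh)_i\big)^2 .
$$

Each row contributes a variance, and truncating $h$ to an interval does not increase that contribution. If $A$ is column-stochastic and $\omega_{ij}=|\sqrt{A_{ij}}-\sqrt{U_{ij}}|$, then

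$$
\sum\omega_{ij}^2\le D(U\|A),\qquad|A_{ij}-U_{ij}|\le2\sqrt{U_{ij}}\,\omega_{ij}+\omega_{ij}^2,\qquad A_{ij}\le2U_{ij}+2\omega_{ij}^2. \tag{13}
$$

*Lemma 3:* Let $A$ be column-stochastic and $U$ doubly stochastic, both positive, with $D(U\|A)\le K\tau L^2$ and $\sum_j\max_iA_{ij}\le K\tau L$. Let $m$ be central and $\|h\|_\infty\le1$. Then the law $\nu_R$ of $A$ satisfies:

(a) $\sum_{i,j}|P_{ij}-U_{ij}|\le K\delta n$ and $\sum_j|\theta_j-U(R,j)|\le K\delta m$.

(b) $h^\top Ch\le K\mathcal E_U(h)+K\delta m$.

(c) There is $\psi$ with $\|\psi\|_\infty\le1$ and $\mathcal E_U(\psi)\le2m$ such that $h^\top Ch\ge\sum_jU(R,j)(h_j-\psi_j)^2-K\delta m$.

*Proof.* For a matrix $a$ with entries in $[-1,1]$, put $a(\sigma)=\sum_ja_{\sigma(j)j}$. Let $c_j=\sum_iA_{ij}e^{a_{ij}}$ and $A'_{ij}=A_{ij}e^{a_{ij}}/c_j$. Then

$$
\mathbb Ee^{a(\sigma)}=\frac{Z_{A'}(R)}{Z_A(R)}\prod_jc_j .
$$

By Lemma 2 the ratio is at most $e^{K\tau L^2}$. Using $\log c_j\le c_j-1$, (13) and (7), we obtain

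$$
\log\mathbb Ee^{a(\sigma)}\le\langle U,a\rangle+K\langle U,a\circ a\rangle+K\delta^3m. \tag{14}
$$

(a) Take $a_{ij}=\delta\operatorname{sign}(P_{ij}-U_{ij})$, first on all rows and then only on the rows of $R$. By Jensen's inequality, the left side of (14) is at least $\langle P,a\rangle$.

(b) Take $a_{ij}=\pm\delta(h_j-(Uh)_i)$ for $i\notin R$, and zero otherwise. Then $a(\sigma)=\pm(\text{constant}-\delta h(T))$. Add the two instances of (14) and use (11).

(c) Let $\psi$ minimize the strictly convex function

$$
\sum_{i\notin R}\sum_jU_{ij}\big(\psi_j-(U\psi)_i\big)^2+\sum_jU(R,j)(h_j-\psi_j)^2,
$$

and let $V$ be the minimum. Truncation shows $\|\psi\|_\infty\le1$, and comparison with $\psi=0$ shows $V\le m$. The rows in $R$ contribute at most $m$ to $\mathcal E_U(\psi)$, so $\mathcal E_U(\psi)\le2m$.

Put $b_{ij}=(U\psi)_i-\psi_j$ for $i\notin R$, and $b_{ij}=h_j-\psi_j$ for $i\in R$. The rows of $U\circ b$ outside $R$ sum to zero. Its columns sum to zero by stationarity of $\psi$. Hence $Q^\pm=U\pm\delta\,U\circ b$ are admissible in Lemma 2(i). With $a_{ij}=h_j1\{i\in R\}$, the same zero sums give

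$$
\langle U\circ b,a\rangle=\langle U,b\circ b\rangle=V.
$$

Apply Lemma 2(i) to the matrices $(A_{ij}e^{\pm\delta a_{ij}})$, and Lemma 2(ii) to $A$. The left side of (11) is then at least

$$
2\delta^2V-D(Q^+\|A)-D(Q^-\|A)-K\tau L^2.
$$

The two divergences sum to at most $2D(U\|A)+\delta^2V+K\delta^4V$, because their linear terms cancel. By (7) and (11), $h^\top Ch\ge V-K\delta m$. ∎

### Two elementary estimates

Let $A$ be column-stochastic with entries at most $1/(wd)$. Let $R$ be a uniformly random set of $m$ rows, with $sd\ge L^{11}$. Call column $j$ *bad* if $|A(R,j)-s|>\delta s$, and let $\kappa$ be the number of bad columns. Chernoff's bound holds for sampling without replacement [23], so

$$
\mathbb E\kappa\le2n\,e^{-w\delta^2sd/3}\le\tau/d. \tag{15}
$$

Next let $h$ be a centered Gaussian vector with variances at most $1$, and let $\bar h$ be its truncation to $[-L,L]$. Then $\mathbb E(h_j-\bar h_j)^2\le3/L^2$. If $F\succeq0$ is dominated by a diagonal matrix of trace $m$, Cauchy–Schwarz gives

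$$
\big|\mathbb E\,h^\top Fh-\mathbb E\,\bar h^\top F\bar h\big|\le4m/L. \tag{16}
$$

## Appendix C: Proof of the Upper Bound (6)

Since $\Psi(S)\ge-\tau/2$, we may assume $\operatorname{per}A\ge e^{-n}$.

**Step 1: A nearby doubly stochastic matrix.** Let $U$ be the matrix of marginals of $\nu_\emptyset$ for $A$. Put $c=e^2/(wd)$ and $A'_{ij}=\min(U_{ij},c)$. Then $A'$ is dominated by a column-stochastic matrix with entries at most $c$. Jensen's inequality and Lemma 2(ii) give

$$
\sum_{i,j}\Big[U_{ij}\log\frac{A'_{ij}}{A_{ij}}-U_{ij}+A_{ij}\Big]\le\log\frac{\operatorname{per}A'}{\operatorname{per}A}\le K\tau L .
$$

Every term is nonnegative, and it is at least $U_{ij}$ when $U_{ij}>c$. So those entries have total mass at most $K\tau L$. Since $\log(U_{ij}/c)\le L$, we get $D(U\|A)\le K\t\tau L^2$. Thus Lemma 3 applies to $A$ and $U$.

**Step 2: A random order.** Let $R_m$ consist of the first $m$ rows in a uniformly random order, and let $m_0=\lceil\tau L^{11}\rceil$. Let $N_i$ be the number of columns sent to row $i$, and put

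$$
\mathcal G(R)=\sum_{i\in R}\big(1+\log\nu_R(N_i=1)\big).
$$

We have $Z_A([n])=1$ and $Z_A(R\setminus i)=Z_A(R)\,\nu_R(N_i=1)$. Therefore

$$
n+\log\operatorname{per}A=\mathbb E\Big[m_0+\log\frac{Z_A(\emptyset)}{Z_A(R_{m_0})}\Big]+\sum_{m>m_0}\frac{\mathbb E\,\mathcal G(R_m)}m. \tag{17}
$$

The ratio in the first term is an average, over $T$, of permanents of the $m_0\times m_0$ column-stochastic matrices $(A_{ij}/A(R_{m_0},j))_{i\in R_{m_0},j\in T}$. Their column maxima sum to at most $K\tau+\kappa$. By Lemma 2(ii) and (15), the first term is at most $K\tau\log L$.

**Step 3: The cost of one constraint.** Fix $R$ with $m>m_0$. For $i\in R$, let $v^i_j=A_{ij}/A(R,j)$ on good columns and $v^i_j=0$ on bad ones. These entries are at most $\bar v:=2/(wsd)\le\delta$.

By (9), the number of good columns sent to $i$ is distributed as a sum of independent Bernoulli variables with parameters $\alpha_l\le\bar v$. Its probability of being $1$ is

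$$
\prod_l(1-\alpha_l)\sum_l\frac{\alpha_l}{1-\alpha_l}\le\exp\Big(-1+\frac{\sum_l\alpha_l^2}{2(1-\delta)^2}\Big).
$$

Here we used $x\le e^{x-1}$ and $\frac\alpha{1-\alpha}+\log(1-\alpha)\le\frac{\alpha^2}{2(1-\alpha)^2}$. Summed over $i\in R$, the probabilities that $i$ receives a bad column total at most $\kappa$. With $\Sigma=\sum_{i\in R}v^i(v^i)^\top$, (10) gives

$$
\mathcal G(R)\le\frac{1+K\delta}2\operatorname{tr}(B\Sigma)+e\kappa. \tag{18}
$$

Since $\Sigma_{jj}\le\bar v$ and $B\preceq\Theta$, we have $\operatorname{tr}(B\Sigma)\le m\bar v\le K\tau$. So $\mathcal G(R)\le K\tau+e\kappa$ always. In particular, the terms of (17) with $s>L^{-7}$ contribute at most $K\tau\log L$.

**Step 4: Central $m$.** Suppose $\kappa\le\tau/L^2$, and put $\Pi=\Pi_{sL^6}$. By (13) and (7),

$$
\sum_{i\in R}\sum_j|A_{ij}-U_{ij}|\le K\delta m,\qquad\sum_{i,j}|A_{ij}-U_{ij}|\le K\delta n. \tag{19}
$$

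With Lemma 3(a), both $\sum_j|U(R,j)-s|$ and $\sum_j|\theta_j-s|$ are at most $K\delta m$.

Given $\|h\|_\infty\le1$, take $\psi$ from Lemma 3(c). By $S\le A/w$ and (13),

$$
\mathcal E_S(\psi)\le\sum_{i,j}S_{ij}\big(\psi_j-(U\psi)_i\big)^2\le Km.
$$

Hence $\|(I-\Pi)\psi\|^2\le Km/(sL^6)=K\delta^2n$. Using $\|h-\psi\|\ge\|(I-\Pi)(h-\psi)\|$, we get

$$
h^\top Bh\le s\|h\|^2-s\|h-\psi\|^2+K\delta m\le s\|\Pi h\|^2+K\delta m .
$$

Apply this to $\bar h/L$, where $h\sim\mathcal N(0,\Sigma/\bar v)$, and use (16) for $F=B$ and $F=s\Pi$. The result is

$$
\operatorname{tr}(B\Sigma)\le s\sum_{i\in R}\|\Pi v^i\|^2+\frac{K\tau}L\le\frac1s\sum_{i\in R}\|\Pi A_i\|^2+\frac{K\tau}L .
$$

The last step uses $s\sum_{i\in R}\|v^i\|^2\le K\tau$ and $s\sum_{i\in R}\|v^i-A_i/s\|^2\le K\delta^2\tau+\kappa$.

The event $\kappa>\tau/L^2$ has probability at most $L^2/d$, and on it we use $\mathcal G\le K\tau+e\kappa$. Averaging (18) gives

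$$
\mathbb E\,\mathcal G(R_m)\le\frac12\sum_{i=1}^n\|\Pi A_i\|^2+\frac{K\tau}L .
$$

Let $r_i$ be the row sums of $A$. Cauchy–Schwarz gives $\sum_iA_iA_i^\top/r_i\preceq I$, and $\|A_i\|^2\le r_i/(wd)$. By (19),

$$
\sum_i\|\Pi A_i\|^2\le k(sL^6)+\frac1{wd}\sum_i|r_i-1|\le k(sL^6)+K\delta\tau .
$$

Substituting into (17) and using (8) proves (6). ∎

## Appendix D: Proof of the Lower Bound (5)

For nonempty $R$ and $z\in(0,\infty)^R$, let $S^z$ be $S$ with each row $i\in R$ multiplied by $z_i$. Define

$$
\phi(R)=n-m+\min_z\log\frac{Z_{S^z}(R)}{\prod_{i\in R}z_i}.
$$

The minimum exists because the numerator is homogeneous of degree $m$ with all coefficients positive. We have $\phi([n])\ge0$ by the AM–GM inequality, and $\phi(R)=n-1+\log\operatorname{per}S$ when $m=1$.

Fix $R$ and a minimizer $z$. Below, $P,\theta,B,C$ refer to the law $\nu_R$ of $S^z$, and $x=S^z(R,\cdot)$.

**Step 1: Removing one constraint.** For $i\notin R$, apply (12) to $S^z$ and put $b_i=\sum_l\alpha_l^2$. Using $(z,t_0)$ as a candidate in $\phi(R\cup i)$ gives

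$$
\phi(R)-\phi(R\cup i)\ge\sum_l\big(\alpha_l-\log(1+\alpha_l)\big)\ge\frac{b_i}{2(1+\sqrt{b_i})}\ge0. \tag{20}
$$

Let $u_j=t_0S_{ij}/x_j$. Then

$$
\mathbb E\prod_{j\in T}(1+tu_j)=\frac{g'(t_0t)}{g'(0)}=\prod_{l=1}^m(1+\alpha_l't).
$$

By Rolle's theorem, $0<\alpha'_l\le\alpha_l$ when both lists are in decreasing order. Comparing linear coefficients gives $\sum\alpha_l'=1-b_i$. Hence, by (10),

$$
u^\top Bu\le b_i,\qquad\theta^\top u=1-b_i .
$$

The Rayleigh inequality for $f_{R\cup i}$, summed with weights $S_{il}$, gives $f_{R\cup i}\,\partial_jf_R\le f_R\,\partial_jf_{R\cup i}$. Evaluating at $x$,

$$
\theta_ju_j=S_{ij}\frac{f_{R\cup i}\,\partial_jf_R}{f_R^2}\le S_{ij}\frac{\partial_jf_{R\cup i}}{f_R}=P_{ij}.
$$

Row $i$ of $P$ sums to $1$, so

$$
\|\Theta u-P_i\|_1=b_i. \tag{21}
$$

**Step 2: Lemma 3 applies.** Let $m$ be central from now on. Extend $z$ to the other rows by the vector $y$ of Lemma 2(i) for $S^z$. Put

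$$
A_{ij}=\frac{S_{ij}z_i}{\sum_lS_{lj}z_l}.
$$

This matrix is column-stochastic and has the same law $\nu_R$ as $S^z$. By Lemma 2,

$$
D(S\|A)=\sum_j\log\sum_iS_{ij}z_i-\sum_i\log z_i\le\phi(R)\le n-m+\log Z_S(R)\le K\tau L .
$$

By (13), $\sum_j\max_iA_{ij}\le K\tau L$. So Lemma 3 holds with $U=S$.

**Step 3: Test vectors.** Put

$$
\Pi=\Pi_{s/L},\qquad\Sigma=\Pi S^\top S,\qquad h^i=\Pi S_i/s,\qquad\Lambda=\Theta^{-1}B.
$$

The matrix $\Lambda$ is row-stochastic. Since $0\preceq\Sigma\preceq S^\top S$, all entries of $\Sigma$ are at most $1/d$ in absolute value. Since $\Pi\preceq2S^\top S$, we have $\|h^i\|_\infty\le2/(sd)$.

From $0\preceq B\preceq\Theta$,

$$
b_i\ge u^\top Bu\ge2(\Theta u)^\top\Lambda h^i-(h^i)^\top\Theta h^i .
$$

Using (21),

$$
\Big(1+\frac4{sd}\Big)b_i\ge\xi_i:=2S_i^\top\Lambda h^i-(h^i)^\top\Theta h^i-\frac4{sd}\|P_i-S_i\|_1 .
$$

We have $\xi_i\le4/(sd)$, and the last bound in (20) is increasing in $b_i$. Therefore

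$$
\phi(R)-\phi(R\cup i)\ge\frac{\xi_i}2-K(sd)^{-3/2}. \tag{22}
$$

We now sum over $i\notin R$. Including the rows of $R$ in the first term of $\xi_i$ changes the sum by at most $4\tau$. By Lemma 3(a),

$$
s\sum_{i\notin R}\xi_i\ge2\operatorname{tr}(\Lambda\Sigma)-\frac1s\operatorname{tr}(\Theta\Sigma)-K(s+\delta)\tau .
$$

Let $\kappa$ count the bad columns of $S$. Lemma 3(a) also gives $\frac1{sd}\sum_j|\theta_j-s|\le K\delta\tau+\kappa$. The left side of this inequality bounds both $|\operatorname{tr}(\Lambda\Sigma)-\frac1s\operatorname{tr}(B\Sigma)|$ and $|\frac1s\operatorname{tr}(\Theta\Sigma)-\operatorname{tr}\Sigma|$. Since $B=\Theta-C$,

$$
s\sum_{i\notin R}\xi_i\ge\operatorname{tr}\Sigma-\frac2s\operatorname{tr}(C\Sigma)-\frac{K\tau}L-3\kappa. \tag{23}
$$

**Step 4: Summation.** First,

$$
\operatorname{tr}\Sigma\ge(1-s/L)\,k(s/L)\ge k(s/L)-2\tau/L.
$$

Next let $h\sim\mathcal N(0,d\Sigma)$. Then

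$$
\mathbb E\,\mathcal E_S(\bar h)\le\mathbb E\,\mathcal E_S(h)\le d\,\frac sL\operatorname{tr}\Sigma\le\frac mL .
$$

Lemma 3(b), applied to $\bar h/L$, and (16) give $d\operatorname{tr}(C\Sigma)\le Km/L$. That is, $\frac1s\operatorname{tr}(C\Sigma)\le K\tau/L$.

Take again a uniformly random order of the rows. The differences in (20) are nonnegative, so their average over $i\notin R$ is at least their sum divided by $n$. By (22), (23) and (15), for central $m$,

$$
\mathbb E\big[\phi(R_m)-\phi(R_{m+1})\big]\ge\frac{k(s/L)-K\tau/L}{2m}.
$$

For every other $m$ the difference is nonnegative. Summing over $m$ and using (8) gives $n+\log\operatorname{per}S\ge\Psi(S)-K\tau\log L$, which is (5). ∎
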